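# Eigenvector Empirical Spectral Distributions of Large Wigner Matrices in Nonnegative Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In any fixed direction, the eigenvector empirical spectral distribution (VESD) of a Wigner matrix tends to the semicircle law. We let the direction range over all nonnegative unit vectors. For real symmetric matrices with a finite fourth moment (and finite variance on the diagonal), we determine the almost sure limit of the resulting set of distributions, for every entry law. If an asymmetry index $\zeta\in[0,1]$ of the entries is at most $4/5$, the limit is a Hellinger ball around the semicircle law, and the largest Kolmogorov distance tends to $1/\sqrt2$. The constant $4/5$ cannot be increased. For standardized Bernoulli entries with a small fixed parameter, the limit is strictly larger than the ball, so universality fails at leading order.

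**Keywords:** Wigner matrices, Eigenvectors, Empirical spectral distribution, Hellinger distance, Universality

## 1 Introduction and main result

Let $W=W_n=n^{-1/2}(X_{ij})_{i,j\le n}$ be a real symmetric Wigner matrix with eigenvalues $\lambda_i$ and orthonormal eigenvectors $u_i$. Its eigenvector empirical spectral distribution (VESD) in the direction of a unit vector $x$ is
$$H_x^W=\sum_{i=1}^n\langle u_i,x\rangle^2\,\delta_{\lambda_i}.$$
For deterministic $x$ it converges to the semicircle law $F$, whose density is $\sqrt{4-\lambda^2}/(2\pi)$ on $[-2,2]$.

Silverstein [15] used such weights to compare an eigenvector matrix with a Haar matrix. For Wigner matrices, their fluctuations were studied by Bai and Pan [3] and by Bao, Pan and Zhou [5]. Xia and Bai [21] bounded the Kolmogorov distance $\|H_x^W-F\|$ by $O_p(n^{-1/4})$. Under stronger moment assumptions, the isotropic local laws [6, 10] improve this to $n^{-1/2+\epsilon}$; see [20] for covariance matrices.

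The simulations in [21] compare four kinds of directions, three of them nonnegative, and find the same behavior for all four. These directions are drawn independently of the matrix. If $x$ may depend on $W$ without restriction, every distribution on the spectrum is a VESD. We ask what happens in between: *which distributions are VESDs of nonnegative vectors, and does the answer depend on the entries?* That is, we seek the limit of
$$\mathcal H_n=\{H_x^{W_n}:x\in\mathbb S_+\},\qquad \mathbb S_+=\{x\in[0,\infty)^n:|x|=1\}.$$

A few linear functionals of this set are understood for Gaussian entries. Montanari and Richard [12] showed that the largest mean of its members tends to $\sqrt2$. By Wendel's theorem [19], the span of a prescribed fraction of the eigenvectors starts to meet $\mathbb S_+$ when the fraction passes $1/2$. General convex cones are treated in [1], and Thrampoulidis and Hassibi [16] bound the projection of a cone onto one random subspace. For sign vectors and Haar eigenvectors, the maximum of a quadratic form is found in [13]. All these results use orthogonal invariance. Universality theorems for related problems that are linear in the matrix [14] suggest that the entry law should not matter. We shall see that it can matter.

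To describe the limit, let $\xi$ have the law of $X_{12}$. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $g$ be an independent standard normal variable. For $k\ge0$, put
$$\mathcal Z_k=\{(EZ\xi_1,\dots,EZ\xi_k,EZg):Z\ge0,\ EZ^2\le1\}\subset\mathbb R^{k+1}.$$
This set is compact and convex. With $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$, its support function is
$$N(c,t)=\|(c\cdot\boldsymbol\xi+tg)_+\|_2. \tag{1.1}$$
Hence it contains a neighborhood of $0$ and is symmetric in its last coordinate.

For $\Phi=(\psi,\chi)\in L^2(F;\mathbb R\times\mathbb R^k)$, write
$$s=\int\psi\,dF,\quad a=\int\chi\,dF,\quad b=\int\lambda\chi\,dF,\quad \Phi^\perp=\Phi-(s,a+b\lambda),\quad\gamma=\|\Phi^\perp\|_2 .$$
Then $\|\Phi\|_2^2=s^2+|a|^2+|b|^2+\gamma^2$. We call $\Phi$ *admissible* if
$$\|\Phi\|_2=1,\qquad a\in[0,\infty)^k,\qquad (b,\gamma)\in\sqrt{1-|a|^2}\;\mathcal Z_k. \tag{1.2}$$
Let $\mathcal L=\mathcal L(\xi)$ be the weak closure of the set of measures $|\Phi|^2dF$, over all $k\ge0$ and all admissible $\Phi$. We write $d$ for the Wasserstein distance of order one.

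**Theorem 1.** *Let the real variables $X_{ij}=X_{ji}$, $1\le i\le j$, be independent. Assume that those with $i<j$ are copies of $\xi$, where $E\xi=0$, $E\xi^2=1$ and $E\xi^4<\infty$, and that the $X_{ii}$ are identically distributed with finite variance. Then, almost surely, $\mathcal H_n\to\mathcal L(\xi)$ in the Hausdorff distance induced by $d$.*

For a probability measure $\mu$ on $[-2,2]$, let $A(\mu)=\int\sqrt{d\mu_{ac}/dF}\,dF$ be its Hellinger affinity with $F$. Define the Hellinger ball
$$\mathcal B=\{\mu:A(\mu)^2\ge1/2\}.$$
We measure the asymmetry of the entries by the Zolotarev distance between $\xi$ and $-\xi$,
$$\zeta(\xi)=\sup\{|Ef(\xi)-Ef(-\xi)|:f'\text{ is 1-Lipschitz}\}.$$
One may assume here that $f(0)=f'(0)=0$, which shows that $\zeta\le1$. We also consider the statistic
$$m_n=\min_{x\in\mathbb S_+}x^T(I+\sqrt3\,W_n+W_n^2)^{-1}x .$$

**Theorem 2.** *Under the assumptions of Theorem 1, $\mathcal B\subset\mathcal L(\xi)\subset\{\mu:A(\mu)^2\ge3/7\}$. If $\zeta(\xi)\le4/5$, then $\mathcal L(\xi)=\mathcal B$ and, almost surely,*
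$$\max_{x\in\mathbb S_+}\|H_x^{W_n}-F\|\to\frac1{\sqrt2},\qquad m_n\to\frac14 .$$
*The condition $\zeta\le4/5$ holds for all symmetric laws, and for standardized Bernoulli$(p)$ laws with $1/10\le p\le9/10$.*

**Theorem 3.** *In the setting of Theorem 1, for every $\zeta_0>4/5$ there is a law supported on three points, with $\zeta(\xi)<\zeta_0$, for which $\mathcal L(\xi)\ne\mathcal B$ and $\lim m_n<1/4$ almost surely. These two conclusions also hold for the standardized Bernoulli$(p)$ law, for every sufficiently small fixed $p>0$.*

**Remark 4.** In (1.2), $a$ lists a few distinguished coordinates of $x$, and $b$ lists the inner products of $x$ with the corresponding rows of $W$. When the entries are strongly skewed to the right, these rows are nearly nonnegative, and $x$ can align with them. This is how the entry law enters. Localized vectors cause a similar loss of universality in large deviations of the top eigenvalue [2]. Here the effect occurs with probability one.

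**Remark 5.** The fourth moment cannot be dropped. We have $\max_i\int|\lambda|\,dH^W_{e_i}\ge\max_{i,j}|W_{ij}|$, and the right side is almost surely unbounded in $n$ if $E\xi^4=\infty$. We do not claim that $\zeta\le4/5$ is necessary for an individual law, and we do not treat complex entries.

Section 2 describes the method. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3. Auxiliary lemmas are proved in Section 5, quoted results are collected in Section 6, and Section 7 carries out the truncation.

*Notation.* We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for $L^2$ norms. For matrices, $\|\cdot\|$ is the operator norm. The restriction of $x$ to a set $S$ of coordinates is $x_S$. "With high probability" means with probability tending to one, and a random $o(1)$ tends to zero in probability. The orthonormal polynomials of $F$ are $U_0=1$, $U_1=\lambda$ and $U_{j+1}=\lambda U_j-U_{j-1}$.

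## 2 Proof Strategy

Call $W$ *regular* if $X_{ii}\sim N(0,2)$ and $\xi$ is a bounded Lipschitz function of a standard normal variable. Section 7 reduces Theorem 1 to this case, which we assume in Sections 2, 3 and 5.

For $S\subset\{1,\dots,n\}$, form $W^S$ from $W$ by replacing the entries $W_{ij}=W_{ji}$ with $i\neq j$ and $i,j\notin S$ by independent $N(0,1/n)$ variables. Let $M$ be $W$ or $W^S$. Gaussian concentration gives
$$P(|\varphi(M)-E\varphi(M)|>\epsilon)\le2e^{-cn\epsilon^2} \tag{2.1}$$
whenever $\varphi$ is 1-Lipschitz for the Hilbert–Schmidt norm. The function may also depend, in a Lipschitz way, on independent $N(0,I/n)$ vectors. By (2.1) and Lemma 11, $P(\|M\|>3)$ is exponentially small. We also recall that $\|f(M)-f(M')\|_{HS}\le\mathrm{Lip}(f)\|M-M'\|_{HS}$.

Theorem 3 rules out replacing all entries by Gaussian ones. The first lemma replaces those outside the rows where the relevant vectors are large.

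**Lemma 6.** *Fix $l$ and $R$. Let $\mathcal K$ be a nonempty deterministic set of tuples $v=(v_0,\dots,v_l)$ of vectors in $\mathbb R^n$ with*
$$|v_j|\le R,\qquad |v_j(i)|\le n^{-1/2}\log n\quad(i\notin S). \tag{2.2}$$
*Put $D(M)=\inf_{v\in\mathcal K}\big(\sum_{j<l}|Mv_j-v_{j+1}|^2\big)^{1/2}$. Then $ED(W)-ED(W^S)\to0$, uniformly in $S$ and $\mathcal K$.*

The law of $W^S$ is invariant under rotations that fix the retained rows and coordinates. The second lemma exploits this.

**Lemma 7.** *Let $Q$ be Haar distributed on $O(n)$. Let $h\sim N(0,I/n)$, and let $u$ be an independent uniform unit vector. Fix $\epsilon>0$, and let $K$ be a compact set of pairs $(x,y)$ of vectors in the unit ball such that*
$$E\max_{(x,y)\in K}\{\langle h,y\rangle-\operatorname{dist}(x,\mathbb Ru)\}\le-\epsilon. \tag{2.3}$$
*Then the probability that $K$ contains a pair $(x,Qx)$ tends to zero, uniformly in $K$.*

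These lemmas confine $\mathcal H_n$ to a neighborhood of $\mathcal L$. Conversely, we approximate each member of $\mathcal L$ by an explicit iteration.

**Remark 8.** Lemma 6 uses Lindeberg's method with a soft minimum, as in [7]. Setting aside the large coordinates is a device also used in [14]. Lemma 7 is derived from Gordon's theorem [9] by writing an orthonormal frame in terms of a Gaussian matrix, as in [16]. For two convex cones it corresponds to the kinematic bound of [1]. The iteration follows the message passing approach of [12], with divergence-free updates as in [11].

## 3 Proof of Theorem 1

### 3.1 The outer bound for $W^S$

Let $k=|S|=o(n)$ and $M=W^S$, and fix $\epsilon>0$. We show that
$$P\big(d(H_x^M,\mathcal L)\ge\epsilon\text{ for some }x\in\mathbb S_+\big)\to0. \tag{3.1}$$

Let $B$ be the $n\times k$ matrix formed by the columns of $M$ indexed by $S$, with the rows in $S$ set to zero. Put $\mathcal E=\mathbb R^S\oplus\operatorname{ran}B$, and write $x=x_{\mathcal E}+x_\perp$ for the orthogonal decomposition along $\mathcal E$. Given $M$, let $Q$ be the identity on $\mathcal E$ and Haar distributed on $\mathcal E^\perp$. Then $Q^TMQ$ has the law of $M$, and $H_x^{Q^TMQ}=H^M_{Qx}$. Define
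$$K=\{(x_\perp,y_\perp):x\in\mathbb S_+,\ |y|=1,\ x_{\mathcal E}=y_{\mathcal E},\ d(H_y^M,\mathcal L)\ge\epsilon\}.$$
By Lemma 7 in $\mathcal E^\perp$, it suffices to verify (2.3), with some fixed negative right side, with high probability over $M$. Given $M$, the maximum in (2.3) concentrates. So it is enough to show that this maximum is at most $-\rho$ with high probability, for a small fixed $\rho$.

Take independent $\mathbf g,\mathbf h\sim N(0,I_n/n)$. Since $\dim\mathcal E=o(n)$, their projections onto $\mathcal E^\perp$, suitably normalized, give the vectors of Lemma 7 in the form $u=\mathbf g+o(1)$ and $h=\mathbf h+o(1)$. We work on an event of high probability on which these approximations hold, $\|M\|\le2+\rho$, and the errors in Lemma 10 are $o(1)$.

Suppose that some pair in $K$, coming from $x$ and $y$, has value greater than $-\rho$. Lemma 10(b) gives $|x_{\mathcal E}|^2=|x_S|^2+|B^Tx|^2+o(1)$. Hence
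$$1-|x_S|^2-|B^Tx|^2-\langle\mathbf g,x\rangle^2\le\langle\mathbf h,y\rangle^2+O(\rho). \tag{3.2}$$

Split $[-2,2]$ into finitely many equal intervals $I_j$ of length at most $\rho$, and extend the two outer ones to infinity. Let $P_j=1_{I_j}(M)$, and let $V$ be the matrix with columns $\mathbf h$ and $e_i$, $i\in S$. By Lemma 10(a), there is $\theta=1-o(1)$ with $\theta\le1$ and $\theta^2\|P_jV\|^2\le F(I_j)$ for all $j$. Define the step function
$$(\psi_0,\chi)=\frac{\theta\,V^TP_jy}{F(I_j)}\quad\text{on }I_j .$$
Then $\int_{I_j}(\psi_0^2+|\chi|^2)\,dF\le|P_jy|^2$. Choose a step function $\psi\ge|\psi_0|$ that makes all these inequalities equalities, and set $\Phi=(\psi,\chi)$. Thus $\|\Phi\|_2=1$ and $d(|\Phi|^2dF,H_y^M)\le2\rho$.

If $\bar\lambda_j$ is the $F$-average of $\lambda$ over $I_j$, then $\|\sum_j\bar\lambda_jP_j-M\|\le2\rho$. Using $x_{\mathcal E}=y_{\mathcal E}$ and Lemma 10(b), we find that the parameters of $\Phi$ satisfy
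$$a=\theta x_S\ge0,\qquad b=(My)_S+O(\rho)=B^Tx+O(\rho),\qquad s\ge\theta|\langle\mathbf h,y\rangle| .$$
Now (3.2) gives $\gamma^2\le\langle\mathbf g,x\rangle^2+O(\rho)$.

By Lemma 10(c), the point $(B^Tx,\langle\mathbf g,x\rangle)$ is within $o(1)$ of $|x_{S^c}|\mathcal Z_k\subset\sqrt{1-|a|^2}\,\mathcal Z_k$. This last set is convex and symmetric in its final coordinate, so $(b,\gamma)$ is within $O(\sqrt\rho)$ of it. Lemma 9 yields $d(H_y^M,\mathcal L)=O(\rho^{1/4})$, with an absolute constant. For small $\rho$ this contradicts the definition of $K$, and (3.1) follows.

### 3.2 The outer bound for $W$

Choose $l$ and $\eta>0$ such that two probability measures on $[-3,3]$ are within distance $\epsilon$ whenever their first $l$ moments differ by at most $\eta$. Let $\mathcal K_S$ consist of the tuples $v$ with the following properties:

- the bounds (2.2) hold with $R=3^l$, and $v_0\in\mathbb S_+$;
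- the numbers $\langle v_0,v_j\rangle$, $j\le l$, are the moments of a probability measure $\mu$ on $[-3,3]$ with $d(\mu,\mathcal L)\ge2\epsilon$.

Let $D_S$ be the corresponding functional of Lemma 6. We consider only sets $S$ with $\mathcal K_S\neq\emptyset$ and $|S|\le(l+1)9^ln/\log^2n$. There are $e^{o(n)}$ of them.

If $\|M\|\le3$ and $D_S(M)<3^{-l}\eta$, then some $v\in\mathcal K_S$ satisfies $|M^jv_0-v_j|\le\eta$ for all $j\le l$. This implies $d(H^M_{v_0},\mathcal L)\ge\epsilon$. Since (3.1) holds along every sequence of such sets $S$, we get $ED_S(W^S)\ge3^{-l}\eta-o(1)$ uniformly in $S$. Lemma 6 and (2.1) then give
$$P(D_S(W)=0)\le2e^{-c'n}.$$

Now suppose that $\|W\|\le3$ and $d(H_x^W,\mathcal L)\ge2\epsilon$ for some $x\in\mathbb S_+$. Put $v_j=W^jx$, and let $S$ be the set of coordinates at which some $|v_j(i)|$ exceeds $n^{-1/2}\log n$. This set has the allowed size, and $D_S(W)=0$. A union bound over $S$ and the Borel–Cantelli lemma show that
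$$\sup_{x\in\mathbb S_+}d(H_x^W,\mathcal L)\to0\quad\text{almost surely.} \tag{3.3}$$

### 3.3 Attaining the members of $\mathcal L$

The set $\mathcal L$ is compact, and $d(\mu,\mathcal H_n)$ is a 1-Lipschitz function of $W$. By (2.1), it remains to prove that $d(\mu,\mathcal H_n)\to0$ in probability for a dense set of $\mu\in\mathcal L$.

**Step 1: a convenient dense set.** Start with an admissible $\Phi$. We may assume that $s\ge0$. Add a small positive constant to $\psi$ and renormalize. Then $(b,\gamma)$ lies in the interior of $r\mathcal Z_k$, where $r=\sqrt{1-|a|^2}>0$.

Let $\gamma_*>\gamma$ be maximal with $(b,\gamma_*)\in r\mathcal Z_k$, and let $(c,t)$ be an outer normal at this point. Since $(b,\gamma)$ is interior, $t>0$. Scale the normal so that $N(c,t)=r$, and put $Y=c\cdot\boldsymbol\xi+tg$. The equality case of $EZY\le\|Z\|_2\|Y_+\|_2$, for $Z\ge0$, gives
$$b=EY_+\boldsymbol\xi,\qquad\gamma_*=EY_+g .$$
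Put $s_*=\|Y_+-b\cdot\boldsymbol\xi-\gamma_*g\|_2$. It is positive because $EY_+>0$, and $s_*^2=r^2-|b|^2-\gamma_*^2<s^2$.

Reverse the sign of $\psi$ on a half-line, chosen so that the integral of $\psi$ becomes $s_*$. This leaves $|\Phi|^2$ unchanged, turns $\gamma$ into $\gamma_*$, and makes $\psi$ nonconstant. Finally, truncate the expansion of $\Phi^\perp$ in the $U_j$ and rescale it to norm $\gamma_*$.

Dropping the stars, we may therefore assume that
$$\psi=s+\sum_{j\ge1}\psi_jU_j,\qquad\chi_i=a_i+b_iU_1+\sum_{j\ge2}\chi_{ij}U_j$$
are polynomials, that some $\psi_j$ is nonzero, and that
$$(c\cdot\boldsymbol\xi+tg)_+=b\cdot\boldsymbol\xi+\gamma g+s f(g,\boldsymbol\xi). \tag{3.4}$$
Here $f$ is Lipschitz, $Ef^2=1$, and $f$ is orthogonal to $g,\xi_1,\dots,\xi_k$. In particular, $E\partial_gf=0$.

**Step 2: a contraction property.** Gaussian integration by parts gives $\gamma=tP(Y>0)$. Also $EY_+^2=EY_+Y=c\cdot b+t\gamma$. Therefore
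$$s^2E(\partial_gf)^2=t\gamma-\gamma^2,\qquad s^2=t\gamma-\gamma^2+\sum_ib_i(c_i-b_i).$$
The variables $Y_+$ and $\min(Y,0)$ are monotone in $\xi_i$ in the same direction. Their covariances with $\xi_i$ are $b_i$ and $c_i-b_i$, so $b_i(c_i-b_i)\ge0$. Hence $E(\partial_gf)^2\le1$.

Let $\kappa(q)=Ef(g,\boldsymbol\xi)f(g',\boldsymbol\xi)$, where $(g,g')$ is a standard normal pair with correlation $q$, independent of $\boldsymbol\xi$. By the Hermite expansion in $g$, the function $\kappa$ is a power series with nonnegative coefficients, with $\kappa(1)=1$ and $\kappa'(1)=E(\partial_gf)^2\le1$. It is strictly convex on $[0,1]$ because $f$ is not affine in $g$. Thus
$$\kappa(q)>q\qquad(0\le q<1). \tag{3.5}$$

**Step 3: the iteration.** Let $W'$ be the minor of $W$ on the indices greater than $k$. We apply Lemma 13 to $W'$; the normalizing factor $\sqrt{n/(n-k)}$ has no effect in the limit. The side information for row $j$ consists of $(X_{1j},\dots,X_{kj})$ and one independent standard normal variable. Denote the corresponding limit variables by $\boldsymbol\xi$ and $h_1$.

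Fix $J>\deg\Phi$. We process a list of *roots* $\xi_1,\dots,\xi_k,f_1,f_2,\dots$ in this order. For a root $w=w^{(0)}$, we use $w^{(0)},\dots,w^{(J-1)}$ successively as inputs in Lemma 13, where $w^{(j+1)}$ denotes the Gaussian output for the input $w^{(j)}$. The roots $f_m$ are defined by
$$f_m=f(h_m,\boldsymbol\xi),\qquad\gamma h_{m+1}=\sum_{j\ge1}\psi_jf_m^{(j)}+\sum_i\sum_{j\ge2}\chi_{ij}\,\xi_i^{(j-1)} .$$

We check by induction that each $h_m$ is standard normal and independent of $\boldsymbol\xi$, and that the roots are linearly independent. Assume this up to index $m$. Since $E\partial_gf=0$, the expected derivatives of all roots so far with respect to the outputs vanish. By integration by parts, the roots are orthogonal to all outputs. The covariance recursion of Lemma 13 then gives, for any two roots $w$ and $\tilde w$,
$$Ew^{(i)}\tilde w^{(j)}=\delta_{ij}\,Ew\tilde w\qquad(0\le i,j\le J). \tag{3.6}$$
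So the outputs have a nonsingular covariance matrix. Since $f_m$ is orthogonal to the $\xi_i$, the variable $h_{m+1}$ is standard normal. Since some $\psi_j\neq0$, it has positive conditional variance given the side information and the outputs of all roots before $f_m$. Therefore $f_{m+1}$ is not in the span of the previous roots, which completes the induction.

Put $q_m=Eh_mh_{m+1}$ and $\vartheta=\gamma^{-2}\sum_j\psi_j^2\le1$. Then $q_1=0$, and (3.6) gives
$$q_{m+1}=1-\vartheta+\vartheta\kappa(q_m)\ge\kappa(q_m).$$
By (3.5), $q_m\to1$.

**Step 4: the vector.** For a variable $w$ of the iteration, let $[w]\in\mathbb R^n$ be the corresponding vector from Lemma 13, divided by $\sqrt n$ and padded with $k$ initial zeros. Then $\langle[w],[\tilde w]\rangle\to Ew\tilde w$ in probability. The correction term in Lemma 13 vanishes for a root, and it equals $[w^{(j-1)}]$ for the input $w^{(j)}$ with $j\ge1$. Hence $[w^{(j)}]=U_j(W')[w]+o(1)$.

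We have $We_i=[\xi_i]+o(1)$ for $i\le k$. For $v$ vanishing on the first $k$ coordinates, we have $Wv=W'v+\sum_{i\le k}\langle[\xi_i],v\rangle e_i$. The three-term recurrence and (3.6) now give
$$U_j(W)e_i=[\xi_i^{(j-1)}]+o(1),\qquad U_j(W)[f_m]=[f_m^{(j)}]+o(1)\qquad(1\le j\le J).$$
For fixed $m$, these vectors, together with $e_1,\dots,e_k$ and $[f_m]$, are asymptotically orthonormal. Set
$$y=\psi(W)[f_m]+\sum_i\chi_i(W)e_i .$$
Since $J$ is arbitrary, $\langle y,W^jy\rangle\to\int\lambda^j|\Phi|^2dF$ for every $j$. Moreover,
$$y=\sum_ia_ie_i+[sf_m+b\cdot\boldsymbol\xi+\gamma h_{m+1}]+o(1).$$

Now consider the nonnegative vector
$$x=\sum_ia_ie_i+[(c\cdot\boldsymbol\xi+th_m)_+].$$
By (3.4), $|x|\to1$ and $|x-y|^2\to2\gamma^2(1-q_m)$. For large $m$, the VESD of $x/|x|$ is therefore as close to $|\Phi|^2dF$ as we wish, with high probability. Together with (3.3), this proves Theorem 1 for regular matrices. ∎

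## 4 Proof of Theorem 2 and Theorem 3

**Proof of Theorem 2.** We have $\mathcal Z_0=[-1/\sqrt2,1/\sqrt2]$. For $k=0$, a unit vector $\psi\in L^2(F)$ is thus admissible exactly when $s^2\ge1/2$. So $\mathcal L$ contains the absolutely continuous members of $\mathcal B$. Replacing the singular part of a measure by an absolutely continuous approximation does not decrease $A$. Hence $\mathcal B\subset\mathcal L$.

For the outer bounds, suppose that $\zeta(\xi)\le z$, and let $Y=c\cdot\boldsymbol\xi+tg$. The function $y|y|/2$ has a 1-Lipschitz derivative. Reversing the signs of the $\xi_i$ one at a time, and using the symmetry of $g$, we get $EY|Y|\le z|c|^2$. Thus
$$N(c,t)^2=\tfrac12\big(EY^2+EY|Y|\big)\le\tfrac12t^2+\tfrac{1+z}2|c|^2 .$$
An admissible $\Phi$ therefore satisfies $2\gamma^2+\frac2{1+z}|b|^2\le1-|a|^2$. Equivalently,
$$1\le2s^2+|a|^2+\omega|b|^2,\qquad\omega=\frac{2z}{1+z}. \tag{4.1}$$

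Let $\phi=|\Phi|$ and $A=\int\phi\,dF$. For each $i$, choose $\ell_i=\alpha+\beta\lambda$ with $\alpha^2+\beta^2/\omega=1$ and $a_i^2+\omega b_i^2=(\int\chi_i\ell_i\,dF)^2$. By (4.1) and the Cauchy–Schwarz inequality, with $0/0=0$,
$$A\le2A^2\int\frac{\psi^2}\phi\,dF+\sum_i\Big(A\int\phi\,\ell_i^2\,dF\Big)\int\frac{\chi_i^2}\phi\,dF .$$
The integrals of $\psi^2/\phi$ and of the $\chi_i^2/\phi$ add up to $A$. So if $A^2<1/2$, then $A\int\phi\,\ell^2dF\ge1$ for some $\ell=\ell_i$.

Now $\ell^2=\alpha^2+\beta^2+2\alpha\beta U_1+\beta^2U_2$ and $\|\phi-A\|_2^2=1-A^2$. It follows that
$$1\le A^2e+A\sqrt{1-A^2}\,\sigma,\qquad e=\alpha^2+\beta^2,\quad\sigma^2=4\alpha^2\beta^2+\beta^4. \tag{4.2}$$

- If $z=4/5$, then $\omega=8/9$ and $2-e=\alpha^2+\frac54\beta^2$. Hence $(2-e)^2-\sigma^2=(\alpha^2-\frac34\beta^2)^2\ge0$, so $e+\sigma\le2$. When $A^2<1/2$, the right side of (4.2) is less than $(e+\sigma)/2\le1$. This contradiction shows that $A^2\ge1/2$.
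- For any law we may take $z=1$. Then $e=1$ and $\sigma^2=4\beta^2-3\beta^4\le4/3$, and (4.2) forces $A^2\ge3/7$.

The Hellinger affinity is weakly upper semicontinuous, so both bounds extend to the closure $\mathcal L$.

Next suppose that $\mathcal L=\mathcal B$. For $\mu\in\mathcal B$ and a half-line $I$, write $F(I)=\sin^2u$ and $\mu(I)=\sin^2v$ with $u,v\in[0,\pi/2]$. By Cauchy–Schwarz, $\cos(u-v)\ge A(\mu)\ge1/\sqrt2$. Hence
$$|\mu(I)-F(I)|=|\sin(v-u)|\sin(u+v)\le1/\sqrt2 .$$
Equality holds for $u=\pi/8$ and $v=3\pi/8$, with $d\mu/dF$ constant on $I$ and on its complement. Since $F$ is continuous, $\mu\mapsto\|\mu-F\|$ is weakly continuous. Theorem 1 now gives the first limit.

For the second limit, put
$$q(\lambda)=\frac1{1+\sqrt3\lambda+\lambda^2},\qquad\phi_0=\frac1{\sqrt8\,q}=\frac{2+\sqrt3\,U_1+U_2}{\sqrt8}>0 .$$
By Theorem 1, $m_n\to\min_{\mu\in\mathcal L}\int q\,d\mu$. For $\mu\in\mathcal B$,
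$$\tfrac12\le A(\mu)^2\le\int q\,d\mu\int q^{-1}dF=2\int q\,d\mu .$$
Since $\|\phi_0\|_2=1$ and $\int\phi_0\,dF=1/\sqrt2$, equality holds for $\mu=\phi_0^2\,dF$. Thus $m_n\to1/4$.

Symmetric laws have $\zeta=0$. A standardized Bernoulli$(p)$ variable takes the values $w=\sqrt{(1-p)/p}$ and $-1/w$. If $f'$ is 1-Lipschitz, then so is
$$\tilde f(y)=\frac{f(y)-f(-y)}y=\int_{-1}^1f'(\tau y)\,d\tau .$$
Consequently,
$$|Ef(\xi)-Ef(-\xi)|=\sqrt{p(1-p)}\,|\tilde f(w)-\tilde f(1/w)|\le|1-2p|,$$
which proves the last assertion. ∎

**Proof of Theorem 3.** Fix $\Lambda\in(9/10,1]$. Let $T$ take the values $1,-1,0$ with probabilities $\Lambda p$, $(1-\Lambda)p$, $1-p$, and let $\xi$ be its standardization. The case $\Lambda=1$ is the Bernoulli law.

As $p\to0$, we have $\|\xi-T/\sqrt p\|_2\to0$. For $f$ with $f(0)=f'(0)=0$ and $f'$ 1-Lipschitz, it follows that, uniformly in $f$,
$$|Ef(\xi)-Ef(-\xi)|\le(2\Lambda-1)\,p\,|f(p^{-1/2})-f(-p^{-1/2})|+o(1)\le2\Lambda-1+o(1).$$
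So $\zeta(\xi)<\zeta_0$ when $\Lambda$ is close to $9/10$ and $p$ is small.

Take $k=1$. Conditioning on $T$ gives
$$N(c,t)^2\to\tfrac12t^2+\Lambda c_+^2+(1-\Lambda)c_-^2\qquad(p\to0).$$
The convergence is uniform on the unit circle, because $N$ is 1-Lipschitz. If $b>0$ and $2\gamma^2+b^2/\Lambda<1$, then $bc+\gamma t$ is strictly less than the limit of $N(c,t)$ on that circle. Hence $(b,\gamma)\in\mathcal Z_1$ for small $p$. After rescaling, we conclude that a fixed $\Phi$ of norm one is admissible for all small $p$ if
$$a>0,\qquad b>0,\qquad2s^2+a^2+\omega b^2>1,\qquad\text{where }\omega=2-1/\Lambda>8/9. \tag{4.3}$$

Let $\ell=\sqrt3+2\lambda$. For small $\epsilon>0$ and $\eta\ge0$, put
$$\phi_\eta=\frac{\phi_0-\eta}{\|\phi_0-\eta\|_2},\qquad\Phi=\phi_\eta\cdot\big(\sqrt{1-\epsilon^2\ell^2},\ \epsilon\ell\big).$$
By orthonormality of the $U_j$,
$$\int\phi_0\ell\,dF=\sqrt6,\qquad\int\lambda\phi_0\ell\,dF=\frac9{\sqrt8},\qquad\int\phi_0\ell^2dF=\frac{15}{\sqrt2}.$$
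At $\eta=0$ we therefore have $a=\sqrt6\,\epsilon$, $b=9\epsilon/\sqrt8$ and $2s^2=1-15\epsilon^2+O(\epsilon^4)$. Thus
$$2s^2+a^2+\omega b^2=1+\tfrac{81}8\big(\omega-\tfrac89\big)\epsilon^2+O(\epsilon^4).$$
Fix $\epsilon$ so small that (4.3) holds. By continuity it still holds for small $\eta>0$, and then $\phi_\eta^2\,dF\in\mathcal L(\xi)$ for all small $p$. Finally,
$$\int q\,\phi_\eta^2\,dF=\frac{1/\sqrt2-2\eta+O(\eta^2)}{\sqrt8\,(1-\sqrt2\eta+\eta^2)}=\frac14-\frac\eta{\sqrt8}+O(\eta^2)<\frac14 .$$
Hence $\lim m_n<1/4$ and $\mathcal L(\xi)\ne\mathcal B$. ∎

## 5 Appendix I

**Lemma 9.** *Suppose that $\|\Phi\|_2=1$, that $a\ge0$, and that $(b,\gamma)$ is within $\epsilon\le1$ of $\sqrt{1-|a|^2}\,\mathcal Z_k$. Then $d(|\Phi|^2dF,\mathcal L)\le C\sqrt\epsilon$, where $C$ is an absolute constant.*

*Proof.* Choose $(b',\gamma')\in\sqrt{1-|a|^2}\,\mathcal Z_k$ within $\epsilon$ of $(b,\gamma)$. By convexity and symmetry, we may take $0\le\gamma'\le\gamma$. Choose $s'$ with $s'^2=s^2+2\epsilon$ and $ss'\ge0$, and put
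$$\Phi'=(s',a+b'\lambda)+(\gamma'/\gamma)\Phi^\perp,$$
omitting the last term if $\gamma=0$. Then $\|\Phi'\|_2\ge1$, so $(b',\gamma')\in(\|\Phi'\|_2^2-|a|^2)^{1/2}\mathcal Z_k$. Hence $\Phi''=\Phi'/\|\Phi'\|_2$ is admissible, and $\|\Phi''-\Phi\|_2\le C\sqrt\epsilon$. The distance between the corresponding measures is at most $4\|\Phi''-\Phi\|_2$. ∎

**Lemma 10.** *With the notation of Section 3.1, the following quantities tend to zero in probability:*

*(a) $\|V^T1_I(M)V-F(I)\,\mathrm{Id}\|$, for each fixed interval $I$;*

*(b) $\|M_{SS}\|$ and $\|B^TB-\mathrm{Id}\|$;*

*(c) $\sup_{x\in\mathbb S_+}\operatorname{dist}\big((B^Tx,\langle\mathbf g,x\rangle),\,|x_{S^c}|\mathcal Z_k\big)$.*

*Proof.* We have $\|V^TV-\mathrm{Id}\|=o(1)$. Condition on $\mathbf h$, and let $f$ be bounded and Lipschitz. For each unit $z\in\mathbb R^{k+1}$, the variable $\langle Vz,f(M)Vz\rangle$ has mean $\int f\,dF+o(1)$ by Lemma 11, and it concentrates by (2.1). A union bound over a $1/4$-net of $9^{k+1}=e^{o(n)}$ points gives
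$$\Big\|V^Tf(M)V-\Big(\int f\,dF\Big)\mathrm{Id}\Big\|\to0 .$$
Bounding $1_I$ above and below by Lipschitz functions proves (a). For (b), take $f$ equal to $\lambda$ or $\lambda^2$ on $[-3,3]$, and use $(M^2)_{SS}=M_{SS}^2+B^TB$.

For a unit vector $(c,t)$, we have $E|(Bc+t\mathbf g_{S^c})_+|\le N(c,t)$. By (2.1) and a fine net of $e^{o(n)}$ points, $|(Bc+t\mathbf g_{S^c})_+|\le N(c,t)+o(1)$ uniformly in $(c,t)$. Since $|\mathbf g_S|=o(1)$, every $x\in\mathbb S_+$ satisfies
$$c\cdot B^Tx+t\langle\mathbf g,x\rangle\le|x_{S^c}|N(c,t)+o(1).$$
As $N$ is the support function of $\mathcal Z_k$, this proves (c). ∎

**Proof of Lemma 6.** Let $r_i\in\mathbb R^l$ collect the $i$th coordinates of the residuals $Mv_j-v_{j+1}$. Fix a smooth nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(u)\le u$, equal to $u$ on $[0,1]$ and constant on $[3,\infty)$. With $\theta=n^{-2/5}$, define
$$T(v)=\sum_{i\in S}|r_i|^2+\sum_{i\notin S}\theta^2\varphi(|r_i|^2/\theta^2).$$

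We first show that $E\inf_{\mathcal K}T$ differs by $o(1)$ between $W$ and $W^S$. Take an $\epsilon$-net $\mathcal N\subset\mathcal K$ with at most $e^{C_\epsilon n}$ points, and for $\beta>0$ put
$$\mathcal F=-\frac1{\beta n}\log\sum_{v\in\mathcal N}e^{-\beta nT(v)} .$$
The function $T$ is $C(1+\|M\|)^2$-Lipschitz in $v$. Hence $|E\mathcal F-E\inf T|\le C\epsilon+C_\epsilon/\beta$.

Let $\partial$ be the derivative with respect to $\sqrt n\,M_{ij}$, where $i\ne j$ lie outside $S$. Only $r_i$ and $r_j$ depend on this entry. They are affine in it, with slopes $O(\log n/n)$ by (2.2). So $|\partial^mT|\le C\theta^{2-m}(\log n/n)^m$ for $m=1,2,3$, and
$$|\partial^3\mathcal F|\le C_\beta\frac{\log^3n}{n^3}\big(\theta^{-1}+n\theta+n^2\theta^3\big)=o(n^{-2}).$$
This bound is deterministic. Replacing the entries one at a time, and using Taylor's formula with two matching moments, changes $E\mathcal F$ by $o(1)$ in total. Now let $\beta\to\infty$ and then $\epsilon\to0$.

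It remains to show that $E\inf T=(ED(M))^2+o(1)$ for both matrices. The upper bound follows from $\inf T\le D(M)^2$ and (2.1).

For the lower bound, assume that $\|M\|\le3$. For $v\in\mathcal K$, the set $J=\{i\notin S:|r_i|>\theta\}$ has at most $Cn^{4/5}$ elements. By (2.2), every vector of every tuple in $\mathcal K$ has norm $o(1)$ on any such set. Let $M^{(J)}$ be $M$ with the rows and columns in $J$ set to zero. Since $T(v)\ge\sum_{i\notin J}|r_i|^2$, we obtain
$$D(M^{(J)})\le T(v)^{1/2}+o(1). \tag{5.1}$$

Now let $J\subset S^c$ be deterministic with $|J|\le Cn^{4/5}$. Choose a near minimizer $v$ for $D(M^{(J)})$, as a function of $M^{(J)}$. It is independent of $M-M^{(J)}$, so
$$E|(M-M^{(J)})v_j|^2\le2|J|R^2/n+E|(v_j)_J|^2=o(1).$$
Hence $ED(M^{(J)})\ge ED(M)-o(1)$. There are $e^{o(n)}$ such sets $J$. By (2.1), with high probability $D(M^{(J)})\ge ED(M)-o(1)$ for all of them. Together with (5.1), this gives the lower bound. ∎

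**Proof of Lemma 7.** We may assume that $\epsilon<1$. We reveal the rows of $Q$ in small blocks and follow a potential. Put $\eta=\epsilon/4$ and $\delta_0=\epsilon^2/25$. For $m\le n$, write $\delta=m/n$. For a compact set $K$ of pairs in the unit ball of $\mathbb R^m$, define
$$\Gamma_m(K)=E\max_{(x,y)\in K}\big\{\langle h,y\rangle-\sqrt\delta\operatorname{dist}(x,\mathbb Ru)+\eta(|x|^2+\delta)\big\}. \tag{5.2}$$
Here $h\sim N(0,I_m/n)$, the vector $u$ is independent and uniform on the sphere, and $\Gamma_m(\emptyset)=-\infty$. The maximum is Lipschitz in $(u,h)$, so it concentrates, uniformly in $K$, when $\delta\ge\delta_0/2$. By hypothesis, $\Gamma_n(K)\le-\epsilon/2$.

Let the block size be $k=\lfloor\alpha_0n\rfloor$, where $\alpha_0\le\delta_0/2$ will be chosen small in terms of $\epsilon$, and put $\alpha=k/n$. Let $R$ and $R'$ be the first $k$ and the last $m-k$ rows of a Haar matrix in $O(m)$. Split $y=(y_1,y_2)$ accordingly, and set
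$$K'=\{(R'x,y_2):(x,y)\in K,\ Rx=y_1\}.$$
If $Q'$ is an independent Haar matrix in $O(m-k)$, then the matrix with row blocks $R$ and $Q'R'$ is Haar. Its graph meets $K$ exactly when the graph of $Q'$ meets $K'$.

We claim that, uniformly over $\delta\ge\delta_0$ and nonempty $K$ with $\Gamma_m(K)\le-\epsilon/4$,
$$\Gamma_{m-k}(K')\le\Gamma_m(K)+o(1)\quad\text{with high probability.} \tag{5.3}$$
This implies the lemma. Indeed, after a bounded number of steps we have $\delta<\delta_0$, and the potential is at most $-\epsilon/2+o(1)$. A nonempty set would have potential at least $-\sqrt\delta>-\epsilon/5$. So the final set is empty.

To prove (5.3), let $u'$ and $h_2$ be the random vectors in the definition of $\Gamma_{m-k}(K')$, and put $u=R'^Tu'$. Then $u$ is uniform, and given $u$ the rows of $R$ form a uniform frame in $u^\perp$. So we may write $R=(GG^T)^{-1/2}G$, where the rows of $G$ are independent $N(0,P_{u^\perp}/m)$ vectors.

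Put $\sigma=\operatorname{dist}(x,\mathbb Ru)$ and $\Delta=\alpha+|y_1|^2$. If $Rx=y_1$, then $|y_1|\le\sigma$, and the expression maximized in (5.2), at the point $(R'x,y_2)$, equals
$$\Gamma'=\langle h_2,y_2\rangle-L+\eta(|x|^2+\delta-\Delta),\qquad L=\sqrt{(\delta-\alpha)(\sigma^2-|y_1|^2)} .$$
For fixed $\tau>0$, let $K_\tau$ be the set of pairs in $K$ with $|y_1|\le\sigma$ and $\Gamma'\ge\Gamma_m(K)+\tau$. It depends only on $u$ and $h_2$. By concentration given $K'$, it suffices to show that with high probability no pair in $K_\tau$ satisfies $Rx=y_1$.

With high probability, the singular values of $G$ are within $\nu=2\sqrt{\alpha/\delta}$ of $1$. Then $Rx=y_1$ implies $|Gx-y_1|\le\nu|y_1|$. Apply Lemma 12 in $u^\perp$, conditionally on $(u,h_2)$. It now suffices to show that with high probability no pair in $K_\tau$ satisfies
$$\big|\sigma\delta^{-1/2}h_1-y_1\big|\le\langle\mathbf g,x\rangle+\nu|y_1|, \tag{5.4}$$
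where $h_1\sim N(0,I_k/n)$ and $\mathbf g\sim N(0,P_{u^\perp}/m)$ are fresh Gaussian vectors.

Put $h=(h_1,h_2)$, $u_2=\mathbf g/|\mathbf g|$ and $\tilde L=\sqrt\delta\operatorname{dist}(x,\operatorname{span}(u,u_2))$. For every angle $\vartheta$, the vector $u\cos\vartheta+u_2\sin\vartheta$ is uniform and independent of $h$. Apply concentration along a net of angles, for both $h$ and $-h$. With high probability, all pairs in $K$ then satisfy
$$|\langle h,y\rangle|-\tilde L+\eta(|x|^2+\delta)\le\Gamma_m(K)+o(1). \tag{5.5}$$
In particular, $\tilde L\ge\epsilon/5$. We may also assume that $|\mathbf g|=1+o(1)$ and $|h_1|^2=\alpha+o(1)$.

Consider a pair with $|y_1|\le\sigma$ that satisfies (5.4), and let $t=\langle h_1,y_1\rangle$. Below, $C$ depends only on $\epsilon$. The left side of (5.4) is at most $C\sqrt\Delta$, so squaring gives
$$\langle u_2,x\rangle^2\ge\frac{\alpha\sigma^2}\delta-\frac{2\sigma t}{\sqrt\delta}+|y_1|^2-C\sqrt\alpha\,\Delta .$$
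Therefore
$$\tilde L^2=\delta\big(\sigma^2-\langle u_2,x\rangle^2\big)\le L^2+2\sigma\sqrt\delta\,t+C\sqrt\alpha\,\Delta\le(L+t)^2+C\sqrt\alpha\,\Delta .$$
The last step uses $0\le\sigma\sqrt\delta-L\le\sqrt\Delta$ and $|t|\le2\sqrt{\alpha\Delta}$.

For small $\alpha_0$, the bound $\tilde L\ge\epsilon/5$ forces $|L+t|>|t|$, and hence $L+t>0$. Decreasing $\alpha_0$ if necessary, we obtain $\tilde L\le L+t+\eta\Delta$. By (5.5),
$$\Gamma'\le\langle h,y\rangle-\tilde L+\eta(|x|^2+\delta)\le\Gamma_m(K)+o(1).$$
So the pair is not in $K_\tau$, and (5.3) is proved. ∎

## 6 Appendix II

We state the quoted results in the special forms that we use.

**Lemma 11** (isotropic law and norm bound; [8, 10]). *Let $M$ be real symmetric, with independent centered entries on and above the diagonal and $EM_{ij}^2=(1+\delta_{ij})/n$. Assume that the variables $\sqrt n\,M_{ij}$ are uniformly sub-Gaussian; they need not be identically distributed. Then $\|M\|\to2$ in probability, and for bounded continuous $f$,*
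$$\sup_{|w|=1}\Big|E\langle w,f(M)w\rangle-\int f\,dF\Big|\to0 .$$

**Lemma 12** (Gordon's min–max inequality; [9], see also [17]). *Let $G\in\mathbb R^{k\times m}$, $\mathbf g\in\mathbb R^m$ and $h\in\mathbb R^k$ have independent centered normal entries with a common variance. For compact $T\subset\mathbb R^m\times\mathbb R^k$ and $\nu\ge0$,*
$$P\big(\exists(x,y)\in T:|Gx-y|\le\nu|y|\big)\le2P\big(\exists(x,y)\in T:\big||x|h-y\big|\le\langle\mathbf g,x\rangle+\nu|y|\big).$$

This is the comparison inequality applied to $\min_{(x,y)\in T}\max_{|w|=1}\{\langle w,Gx-y\rangle-\nu|y|\}$.

**Lemma 13** (state evolution for Wigner matrices; Wang, Zhong and Fan [18]). *Let $W$ be regular. Let $\varpi$ be a random vector with independent components, each bounded or Gaussian, and let the rows of the side information $\boldsymbol\varpi$ be independent copies of $\varpi$, independent of $W$. Given Lipschitz functions $v_1,\dots,v_T$, define inputs $V_t$ and centered jointly Gaussian outputs $Z_t$, the latter independent of $\varpi$, by*
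$$V_t=v_t(Z_1,\dots,Z_{t-1},\varpi),\qquad EZ_rZ_t=EV_rV_t .$$
*Assume that this covariance matrix is nonsingular. Applying $v_t$ row by row, define*
$$\mathbf v_t=v_t(\mathbf z_1,\dots,\mathbf z_{t-1},\boldsymbol\varpi),\qquad\mathbf z_t=W\mathbf v_t-\sum_{r<t}E[\partial_rv_t]\,\mathbf v_r .$$
*Then the empirical distribution of the rows of $(\boldsymbol\varpi,\mathbf z_1,\dots,\mathbf z_T)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(\varpi,Z_1,\dots,Z_T)$.*

**Lemma 14** (Bai and Yin [4]). *Consider a real symmetric array with independent entries on and above the diagonal. Suppose that those above the diagonal are identically distributed with mean $0$, variance $\sigma^2$ and finite fourth moment, and that the diagonal entries are identically distributed with finite variance. Then $\|n^{-1/2}(X_{ij})_{i,j\le n}\|\to2\sigma$ almost surely.*

## 7 Truncation Part

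Let $W$ satisfy the assumptions of Theorem 1. The theorem concerns only the law of the array, so we may write $X_{ij}=\tau(g_{ij})$ for $i<j$, with independent standard normal $g_{ij}$. Given $\epsilon\in(0,1)$, choose a bounded Lipschitz function $\tilde\tau$ such that $\tilde\xi=\tilde\tau(g_{12})$ has mean $0$, has variance $1$, and satisfies $\|\tilde\xi-X_{12}\|_2\le\epsilon$. Let $\tilde W$ be the regular matrix with off-diagonal entries $\tilde\tau(g_{ij})/\sqrt n$ and an independent Gaussian diagonal.

By Lemma 14, almost surely $\|W\|\to2$, $\|\tilde W\|\to2$ and $\limsup\|W-\tilde W\|\le2\epsilon$. For large $n$, the $j$th moments of $H_x^W$ and $H_x^{\tilde W}$ therefore differ by at most $j3^j\epsilon$, uniformly in $x$. On $[-3,3]$, convergence of moments is equivalent to convergence in $d$. So the upper limit of the Hausdorff distance between the two sets of VESDs is bounded by a deterministic quantity that tends to zero with $\epsilon$.

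The support functions (1.1) for $\xi$ and $\tilde\xi$ differ by at most $\epsilon|c|$. Hence the corresponding sets $\mathcal Z_k$ are within Hausdorff distance $\epsilon$, for every $k$. By Lemma 9, whose proof does not use regularity, $\mathcal L(\xi)$ and $\mathcal L(\tilde\xi)$ are within Hausdorff distance $C\sqrt\epsilon$. Applying Section 3 to $\tilde W$ and letting $\epsilon\to0$ along a sequence proves Theorem 1 in general. ∎
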